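# Tight Pass Bounds for Exploration in Streaming Multi-armed Bandits with Several Known Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Delta_{[i]}$ be the difference between the largest and the $i$-th largest mean of $n$ arms, and let $H=\sum_{i\ge2}\Delta_{[i]}^{-2}$. Karpov and Wang showed that a small-memory streaming algorithm that knows $\Delta_{[2]}$ needs about $\log n/\log\log n$ passes to find the best arm with $H\cdot\mathrm{polylog}(n)$ pulls. We determine what further known gaps are worth.

Suppose the algorithm is told the gaps at $q$ ranks fixed in advance, stores $m$ arms, and makes $RH$ pulls, where $R\ge\log^4n$. For the best choice of ranks, the optimal number of passes is
$$\Theta\big(L^{1/q}+\log L\big),\qquad L=\max\Big\{2,\frac{\log n}{\log(qmR)}\Big\}.$$
With a single-arm memory and polylogarithmic $R$, a second well-chosen gap therefore reduces the pass complexity to its square root. Polylogarithmically many gaps reduce it to $\Theta(\log\log n)$, and a constant number of passes is possible exactly when $q=n^{\Omega(1)}$. When all gaps are known, two passes suffice.

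## 1 Introduction

In pure exploration for multi-armed bandits (MABs), we sample $n$ unknown reward distributions in order to identify the one with the highest mean. When all arms can be stored, the sample complexity is $H=\sum_{i\ge2}\Delta_{[i]}^{-2}$ up to logarithmic factors [EMM02, MT04, KKS13]. Recent work on the gap-entropy conjecture determines these factors as well [AKL26, YZZ26].

Assadi and Wang [AW20] introduced the streaming model, in which arms arrive in sequence and only a few can be kept. Given $\Delta_{[2]}$, they find the best arm in one pass with $O(n/\Delta_{[2]}^2)$ pulls. The instance-sensitive bound is harder to reach: with small memory, one pass does not attain it even if all gaps are known [AW22]. Without any known gap, $O(\log(1/\Delta_{[2]}))$ passes suffice [JHTX21], and this is nearly optimal [AW24].

Karpov and Wang [KW25] studied multiple passes with known $\Delta_{[2]}$. Their bounds give a pass complexity of $\Theta(\log n/\log\log n)$ for $H\cdot\mathrm{polylog}(n)$ pulls. Their hard distribution makes $\Delta_{[2]}$ uninformative by planting a second special arm at a fixed distance below the best one. However, $\Delta_{[3]}$ already reveals which part of the stream holds the best arm. One can plant a third arm, and a fourth, and in view of [AW22] one might expect the lower bound to survive any number of known gaps. This suggests the following question.

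> *How many passes are needed for a nearly instance-optimal sample complexity when several gaps are known, and which gaps are worth knowing?*

### 1.1 Our Contributions

We answer the question up to constant factors. Let $q$ be the number of known gaps, $m$ the memory, and $RH$ the number of pulls, with $R\ge\log^4n$. Put $L=\max\{2,\log n/\log(qmR)\}$.

> **Result 1** (Lower bound, informal of Theorem 1). For every set of $q$ ranks, an algorithm that knows the exact gaps at these ranks needs $\Omega(L^{1/q}+\log L)$ passes.

> **Result 2** (Upper bound, informal of Theorem 2 and Corollary 3). For a suitable set of $q$ ranks, $O(L^{1/q}+\log L)$ passes suffice.

The choice of ranks matters, and our theorems also give tight bounds for individual choices. Suppose that $q,m,R$ are polylogarithmic and the known ranks are $2=k_1<\dots<k_q$. With $k_{q+1}=n$, the pass complexity is
$$\Theta\Big(\max_{1\le j\le q}\frac{\log k_{j+1}}{\log(k_j\log n)}+\log\log n\Big).$$
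Table 1 lists some consequences.

| Known gaps | Passes | Reference |
|---|---|---|
| $\Delta_{[2]}$ | $\Theta(\log n/\log\log n)$ | [KW25] |
| $\Delta_{[2]},\Delta_{[3]},\Delta_{[n/2]},\Delta_{[n]}$ | $\Theta(\log n/\log\log n)$ | Corollary 3 |
| $\Delta_{[2]},\Delta_{[k]}$ with $\log k\approx\sqrt{\log n\log\log n}$ | $\Theta(\sqrt{\log n/\log\log n})$ | Corollary 3 |
| Best $q$ ranks, $\log\log n\le q\le\mathrm{polylog}(n)$ | $\Theta(\log\log n)$ | Corollary 3 |
| $\Delta_{[2]},\dots,\Delta_{[k]}$ | $\Theta(\log n/\log(k\log n))$ | Corollary 3 |
| All, up to relative error $1/\mathrm{polylog}(n)$ | $\Omega(\log\log n)$ | Remark 4.6 |
| All, exactly | At most $2$ | Observation 5.5 |

*Table 1: Pass complexity with a single-arm memory and $H\cdot\mathrm{polylog}(n)$ pulls.*

When only $\Delta_{[2]}$ is known, [KW25] remains stronger in two respects: its algorithm has $R=O(\log n)$, and its lower bound allows nearly linear memory. Result 2 shows that our dependence on memory is unavoidable once the ranks can be chosen.

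### 1.2 Our Techniques

**Lower Bound.** An exact gap can reveal the best mean, since it suffices to measure the $k$-th best arm and add $\Delta_{[k]}$. We prevent this by hiding every arm of known rank among many arms of almost the same mean.

The term $L^{1/q}$ then comes from the batched instances of [AW24, KW25], with $k$ special arms in place of one or two. The term $\log L$ needs a different construction, because the known gaps may essentially reveal $H$. We use a rising staircase that ends at a random step and hide a smaller staircase inside that step. The algorithm recognizes the top step only after passing it, so each level costs a pass. The recursion is in the spirit of round elimination [TZZ19, AKP22].

**Upper Bound.** A random $1/k$ fraction of the arms is likely to contain an arm within $\Delta_{[k]}$ of the best, and it is $k$ times cheaper to examine. We use this saving to test a threshold that would be too expensive on the whole stream. Each round either shrinks the candidate set polynomially or multiplies a certified lower bound on $H$ by a large factor. Choosing thresholds from a sample goes back to selection algorithms [FR75], and budgets based on a running estimate of $H$ appear in batched bandits [JZZ25].

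When many consecutive gaps are known, we finish using the identity
$$\sum_i e^{\beta\mu_i}=e^{\beta\mu_\star}\sum_i e^{-\beta\Delta_i},$$
where $\mu_\star$ is the best mean. For large $\beta$, the known gaps essentially determine the last sum. We estimate the left side with the Poisson estimator (see [BPRF06]), allocating pulls according to each arm's influence as in [BCPT22].

## 2 Preliminary

### 2.1 Notation

Arm $i$ has rewards in $[0,1]$, mean $\mu_i$, and gap $\Delta_i=\mu_\star-\mu_i$. The sorted gaps are $0<\Delta_{[2]}\le\dots\le\Delta_{[n]}$. Note that $H\ge n-1$.

Throughout, $n$ is sufficiently large, $\log$ has base two, and $1\le m<n$ and $R\ge\log^4n$ are integers. We assume $\Delta_{[2]}\ge2^{-n}$. This is used only to absorb a $\log\log(1/\Delta_{[2]})$ factor when several stored arms are compared offline, and our single-arm algorithms do not need it.

For a nonempty set $K=\{k_1<\dots<k_q\}\subseteq\{2,\dots,n\}$, put $k_0=1$ and $k_{q+1}=n$. For $f\ge2$, define
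$$L_f=\max\Big\{2,\frac{\log n}{\log f}\Big\},\qquad \lambda_f(K)=\max_{0\le j\le q}\frac{\log k_{j+1}}{\log(k_jf)}.$$
We have $\lambda_f(K)\le L_f$, and adding ranks to $K$ never increases $\lambda_f(K)$. Replacing $f$ by a fixed power changes both quantities by constant factors.

### 2.2 The Streaming Multi-armed Bandits Model

The arms arrive in an adversarial order, which is the same in every pass. The *head* is the position of the most recently arrived arm. The algorithm can pull the arriving arm and up to $m$ stored arms, and it can store an arm only on arrival. As in the main model of [KW25], statistics and random bits are free. The pass and memory limits are enforced on every run.

**Definition 1.** A *$(K,m,R)$-algorithm* has memory $m$ and is given $(\Delta_{[k]})_{k\in K}$. On every instance, with probability at least $2/3$, it outputs the index of the best arm after at most $RH$ pulls.

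By Markov's inequality, this includes algorithms with success probability $3/4$ and at most $RH/12$ expected pulls.

## 3 Technical Lemmas for the Lower Bound

In Sections 3 and 4, fix a $(K,m,R)$-algorithm with $P$ passes, and let $q=|K|$ and $f=qmR$. We assume $f\le n^{1/400}$, since otherwise the claimed lower bound is a constant.

**Additional notation.** Let $\gamma=1/(4n)$. An arm of *value* $x\in[-n,n]$ has rewards $\mathrm{Bern}(1/2+\gamma x)$, and each pull has *cost* $\gamma^2$. In these two sections, gaps and $H$ are measured in values. The sample bound then says that the cost is at most $RH$.

For an interval $W$ of positions, the *alarm* $(W,t)$ rings when the total cost of the pulls made with the head in $W$ first exceeds $t$. A *transcript* records the algorithm's coins, actions, rewards and output.

### 3.1 Hiding a Few Arms

**Lemma 3.1.** Fix a value vector $x$, an interval $W$, and $T,t\ge\gamma^2$. Let a random variable $\omega$ determine a value vector $x'=x+\xi+\zeta$, where $\xi$ and $\zeta$ have disjoint supports and $\zeta$ is supported in $W$. Suppose that for every position $i$,
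$$\mathbb E\,\xi_i^2\le v,\qquad |\zeta_i|\le s,\qquad \Pr[\zeta_i\ne0]\le\rho .$$
Let $\Pi(\cdot)$ be the transcript of a $P$-pass algorithm with memory $m$ and fixed advice, cut off when its cost exceeds $T$ or the alarm $(W,t)$ rings. Then the total variation distance between $(\omega,\Pi(x))$ and $(\omega,\Pi(x'))$ is at most
$$Pm\rho+5\sqrt{Tv+t\rho s^2}.$$

*Proof.* Consider an intermediate process that uses $x'$ while the head is in $W$ and $x+\xi$ otherwise. A cut-off run costs at most $2T$, of which at most $2t$ is spent with the head in $W$.

The run on $x$ is independent of $\omega$. By Fact A.3, the KL divergence from this run to the intermediate one, averaged over $\omega$, is at most $6(2Tv+2t\rho s^2)$. So the joint laws are within distance $\eta=\sqrt{6(Tv+t\rho s^2)}$.

The intermediate process agrees with the run on $x'$ until the head leaves $W$ while an arm with $\zeta_i\ne0$ is stored. The head leaves $W$ at most $P$ times. This event therefore has probability at most $Pm\rho$ on $x$, and at most $Pm\rho+\eta$ in the intermediate process. The triangle inequality completes the proof. ∎

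### 3.2 Neutralizing the Large Ranks

Let $d=n^{1/20}$. A *core* is an instance with $2\le N\le d$ arms, values in $[-d,d]$, and $\Delta_{[2]}\ge1$. Its complexity satisfies $1/(4d^2)\le H\le d$.

**Lemma 3.2.** For each $2\le N\le d$, there is a $P$-pass algorithm with memory $m$ that is given only $(\Delta_{[k]})_{k\in K\cap[N]}$ and, on every $N$-arm core, finds the best arm at cost at most $2RH$ with probability at least $0.6$.

*Proof.* Let $x_\star$ be the best value of the core. For $N<i\le n$, put $D_i=2d(\sqrt n+|K\cap[i]|)$. Create an arm of value $x_\star-D_i$ if $i\in K$, and of value $-d-D_i$ otherwise. Call the arms of the first kind *pinned*. Append all the new arms to the core in uniformly random order.

The gap of arm $i$ lies in $[D_i,D_i+2d]$, and it equals $D_i$ if the arm is pinned. Since $D_i$ jumps by $2d$ at every $i\in K$, these gaps are nondecreasing in $i$. They also exceed all gaps of the core. Hence $\Delta_{[k]}=D_k$ for every $k\in K$ above $N$, whatever the core.

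The new arms add at most $1/(4d^2)\le H$ to the complexity. The original algorithm thus succeeds at cost at most $2RH\le T:=2Rd$ with probability at least $2/3$.

The unpinned new arms take at most $q+1$ values, so some value is shared by at least $n/(4q)$ of them. Reset every pinned arm to this value, a change of at most $4dq$. Given the resulting instance, each position is pinned with probability at most $4q^2/n$.

Apply Lemma 3.1 with $\zeta=0$ and $v=64d^2q^4/n$. As $Tv=o(1)$, the success probability changes by $o(1)$. The appended arms no longer depend on the core, so they can be simulated without pulls or memory. ∎

We call this algorithm the *core algorithm*.

## 4 Lower Bound: A Trade-off between Known Gaps and Passes

**Theorem 1** (Formalization of Result 1)**.** Let $q=|K|$ and $f=qmR$. Every $(K,m,R)$-algorithm makes
$$\Omega\big(\lambda_f(K)+L_f^{1/q}+\log L_f\big)$$
passes, even on Bernoulli instances with $\Delta_{[2]}\ge1/(4n)$.

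We use one distribution for the first two terms and another for the third.

### 4.1 Batched Instances between Consecutive Known Ranks

**Lemma 4.1.** Let $k,N,B\ge1$ be integers and $a=kf$. Suppose that $K\cap(k,N]=\emptyset$ and
$$a\le N\le d,\qquad a^B\le d,\qquad (k-1)a^{2B}\le N.$$
Then $P\ge B/2$.

*Proof.* We have $B\le\log n$, and we may assume $P\le B$. Let $Y_0$ consist of $N$ arms of value $0$. Mark $B$ consecutive batches of $\lfloor N/B\rfloor$ arms, numbered in arrival order.

To form $Y_b$, choose $k$ uniformly random arms of batch $b$. Give a random one of them the value $a^b$, and give the others $a^b-1$. Then $Y_b$ is a core, all its gaps at ranks in $K\cap[N]$ equal $1$, and
$$H(Y_b)\le k-1+N/a^{2b}\le2N/a^{2b}.$$
Run the core algorithm with this common advice, also on $Y_0$. Put
$$\rho=\frac{2Bk}{N},\qquad T_b=\frac{4RN}{a^{2b}},\qquad t_b=\frac1{10^4\rho\,a^{2b}}.$$
Since $f\ge mR\ge m\log^4n$, we have $Pm\rho=o(1)$ and $T_{b+1}/t_b=8\cdot10^4RBk/a^2<1$.

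Let $G_b$ be the event that the alarm $(\text{batch }b,t_b)$ rings while the total cost is at most $T_b$. On $Y_b$, with probability at least $0.6$, either $G_b$ occurs or the algorithm outputs the planted best position at cost at most $T_b$ without ringing the alarm.

By Lemma 3.1, this probability is at least $0.55-o(1)$ on $Y_0$. There the second alternative has probability at most $\rho$. Hence $\Pr_{Y_0}[G_b]\ge1/2$ for every $b$, and in some run on $Y_0$ at least $B/2$ of these events occur.

Suppose $G_b$ and $G_{b'}$ both occur, with $b<b'$. Since $T_{b'}<t_b$, alarm $b$ rings after alarm $b'$. But batch $b$ arrives before batch $b'$, so the two alarms ring in different passes. ∎

### 4.2 Nested Staircases

For $j\ge1$, set
$$z_j=f^{20^{j-1}},\qquad g_j=z_j^{10},\qquad s_j=z_j^6,\qquad n_j=g_j^2=z_{j+1},$$
and let $n_0=1$. Let $B=\lfloor\log_{20}L_f\rfloor-1\ge1$, so that $n_B\le d$.

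Define the *pinned labels* and the *offsets* of level $j$ by
$$U_j=[n_{j-1}]\cup\{u\in[g_j]:u\equiv k\ (\mathrm{mod}\ g_j)\text{ for some }k\in K\},\qquad o_j(u)=z_j\,|U_j\cap[u]|.$$
Then $|U_j|\le2z_j$ and $o_j(u)\le2z_j^2$. Fix a longest run $Q_j$ of consecutive labels in $[g_j]\setminus U_j$. The offset is constant on $Q_j$, and $|Q_j|\ge g_j/(4z_j)$. Therefore
$$|U_j|/|Q_j|\le\rho_j:=8z_j^{-8}.$$

> **The hard instance $X$.**
>
> 1. Let $V_B=[n_B]$. For $j=B,\dots,1$, using fresh randomness:
>    - Cut $V_j$, in arrival order, into $g_j$ *windows* of $g_j$ positions.
>    - In each window, assign the labels $1,\dots,g_j$ uniformly at random.
>    - Choose the *top window* $J_j\in[g_j]$ uniformly. Window $w$ has *depth* $(J_j-w)\bmod g_j$.
>    - Let $V_{j-1}$ be the positions of the top window with labels in $[n_{j-1}]$.
> 2. Put $M_j=\sum_{l=j}^BJ_ls_l$, with $M_{B+1}=0$. The single arm of $V_0$ has value $M_1$.
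> 3. For an arm of $V_j\setminus V_{j-1}$ with depth $i$ and label $u$, put $D=(i+1)s_j+o_j(u)$. Its value is $M_1-D$ if $u\in U_j$, and $M_j-D$ otherwise.

**Observation 4.2.** The instance $X$ is a core with $H\le1/2$. Its gaps at ranks in $K\cap[n_B]$ do not depend on the random choices.

*Proof.* We have $0\le M_1-M_j\le\sum_{l<j}z_l^{16}\le z_j$. So the arm in step 3 has a gap in
$$[D,D+z_j]\subseteq[(i+1)s_j,(i+2)s_j),$$
and its gap is exactly $D$ if $u\in U_j$.

Number this arm $ig_j+u$. The arms of $V_j\setminus V_{j-1}$ receive exactly the numbers in $(n_{j-1},n_j]$. Within a window, gaps are nondecreasing in this numbering, because $o_j$ jumps by $z_j$ at each pinned label. The displayed inclusion gives the same across windows. It also holds across levels, since $(g_j+1)s_j\le z_{j+1}\le s_{j+1}$.

The numbers are therefore ranks. Every rank in $K$ has a pinned label, and hence a fixed gap. Finally, all values lie in $[-n_B,n_B]$, all nonzero gaps exceed $1$, and $H\le\sum_j2g_j/s_j^2\le1/2$. ∎

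**Lemma 4.3.** $P\ge B$.

*Proof.* We may assume $P\le B\le\log n$. Let $\omega$ denote all random choices in $X$. The core algorithm receives fixed advice, and it succeeds at cost at most $T:=f$ with probability at least $0.6$. We cut off every run when its cost exceeds $T$.

Let $W_j$ be the smallest interval containing the top window of level $j$. *Alarm $j$* is $(W_j,t_j)$ with $t_j=z_j^{-7}$. Since $W_j\subseteq W_{j+1}$ and $t_j>t_{j+1}$, alarm $j+1$ rings no later than alarm $j$.

The *host value* of a level-$l$ window is the common value of its arms with labels in $Q_l$. Define $X^j$ from $X$ by resetting the following arms:

- Every arm of $V_j$ with level-$j$ label in $U_j$ gets the host value of its level-$j$ window.
- For $l>j$, every arm of $V_l\setminus V_{l-1}$ with level-$l$ label in $U_l$ gets the host value of its level-$l$ window.

This erases all levels below $j$. Let $\mathcal F_j$ specify, for every $l\ge j$, the set $V_l$, the index $J_l$, and the positions of the level-$l$ labels outside $U_l\cup Q_l$. It determines $X^j$ and $W_j$.

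Given $\mathcal F_j$, the remaining labels of each window are arranged uniformly, except that for $l>j$ the labels $[n_{l-1}]$ of the top window occupy $V_{l-1}$. So each position is reset at level $l$ with conditional probability at most $\rho_l$. In particular,
$$\Pr[i\in V_{j-1}\mid\mathcal F_j]\le\rho_j\quad\text{for every position }i.\tag{1}$$

**Claim 4.4.** If runs are also cut off at alarm $j$, then $(\omega,\Pi(X))$ and $(\omega,\Pi(X^j))$ are within total variation distance $1/f$.

*Proof.* Condition on $\mathcal F_j$. Write $X-X^j=\xi+\zeta$, where $\zeta$ is the part on $V_{j-1}\subseteq W_j$. The arms of $V_{j-1}$ and the host value that replaces them all have gaps below $2s_j$, so $|\zeta_i|\le2s_j$.

Any other arm reset at level $l$ moves by at most $3z_l^2$. Thus $\mathbb E\,\xi_i^2\le72z_j^{-4}$. Lemma 3.1 bounds the distance by
$$8Pm\,z_j^{-8}+5\sqrt{72z_j^{-3}+32z_j^{-3}}\le1/f.\qquad\square$$

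**Claim 4.5.** For $j<B$ and $p\le P$, the event $E$ that alarms $j+1$ and $j$ both ring in pass $p$ has probability at most $4/f$ on $X$.

*Proof.* By Claim 4.4, replacing $X$ by $X^j$ changes $\Pr[E]$ by at most $1/f$.

Next consider the hybrid that uses $X^{j+1}$ in the first $p-1$ passes and $X^j$ in pass $p$. By two uses of Claim 4.4, the runs on $X^j$ and $X^{j+1}$, cut off at alarm $j+1$, are within distance $2/f$ jointly with $\omega$. The event $E$ requires this alarm to be silent before pass $p$. Given $\omega$ and the first $p-1$ passes, pass $p$ has the same law in the hybrid as on $X^j$. Passing to the hybrid therefore changes $\Pr[E]$ by at most $2/f$.

In the hybrid, the first $p-1$ passes are independent of $V_j$ given $\mathcal F_{j+1}$. By (1), the memory contains an arm of $V_j$ at the start of pass $p$ with probability at most $m\rho_{j+1}$.

Suppose it does not. Until the head leaves $W_j$ in pass $p$, the only arms of $V_j$ that can be pulled in this pass lie in windows $w\le J_j$. In $X^j$, such an arm has value
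$$M_{j+1}+(w-1)s_j-o_j(u),$$
where $u$ is its label, or an element of $Q_j$ if its label is pinned. This does not depend on $J_j$, and neither do the values outside $V_j$.

Up to that moment, the hybrid thus coincides with the hybrid in which $J_j$ is replaced by $g_j$, using the same coins and reward randomness. The latter run is independent of $J_j$ and costs at most $2T$. The level-$j$ windows span disjoint intervals, so that run spends more than $t_j$ in at most $2T/t_j$ of them. Hence, in the hybrid,
$$\Pr[E]\le m\rho_{j+1}+\frac{2T}{t_jg_j}\le\frac1f.\qquad\square$$

By (1), the run on $X^1$ outputs the position in $V_0$ with probability at most $\rho_1$. By Claim 4.4, the run on $X$ therefore succeeds without ringing alarm $1$ with probability at most $2/f$.

Together with Claim 4.5, this shows that all $B$ alarms ring, in distinct passes, with probability at least $0.6-2/f-4BP/f>0$. Thus $P\ge B$. ∎

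**Proof of Theorem 1.** Lemma 4.3 gives $P=\Omega(\log L_f)$.

For $0\le j\le q$, take $k=k_j$, $N=\min\{k_{j+1}-1,\lfloor d\rfloor\}$ and $B=\lfloor\log N/(3\log(kf))\rfloor$. If $B\ge1$, Lemma 4.1 applies. Since $P\ge1$ and $\log k_{j+1}=O(1+\log N)$, we obtain $P=\Omega(1+\lambda_f(K))$.

For the remaining term, first suppose $k_1>f$. Lemma 4.1 with $k=1$, $N=f$ and $B=\lfloor\log d/\log f\rfloor$ gives $P=\Omega(L_f)$.

Now suppose $k_1\le f$, and let $y_j=\log(k_jf)$. Then $y_1\le2\log f$, $y_{j+1}\le(1+\lambda_f(K))y_j$, and $y_{q+1}\ge\log n$. Hence $1+\lambda_f(K)\ge(L_f/2)^{1/q}$. ∎

**Remark 4.6.** The fixed numbers $D$ above and $D_i$ in Lemma 3.2 approximate every gap to relative error $f^{-5}$. They can be added to the advice without changing the proof. So $\Omega(\log L_f)$ passes remain necessary when the algorithm also receives all $n-1$ gaps to this accuracy.

## 5 Upper Bound: A Multi-pass Algorithm with Several Known Gaps

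**Theorem 2** (Formalization of Result 2)**.** Let $\kappa\in K$ satisfy $\kappa\le m+1$ or $\{2,\dots,\kappa\}\subseteq K$, and let $f=\kappa R$. There is a $(K,m,R)$-algorithm with
$$O\big(\lambda_f(K)+\log L_f\big)$$
passes and success probability at least $1-1/n$.

We return to the original units of means and pulls. Put
$$\ell=\lceil100\ln n\rceil,\qquad r=\ell R/\log^4n,\qquad \Delta_0=\Delta_{[k_1]}.$$
Then $r\ge\ell$ and $r\ge R^{1/4}$.

### 5.1 The Scan Procedure

Every arm has an interval $[\underline\mu_i,\overline\mu_i]$, initially $[0,1]$. Its successive *refinements* use the widths $\eta=n\Delta_0,\,n\Delta_0/2,\,n\Delta_0/4,\dots$. A refinement takes $\lceil\ell/\eta^2\rceil$ fresh samples and intersects the current interval with the interval of width $\eta$ centered at their average.

Let $\theta=\max_i\underline\mu_i$, and call arm $i$ *live* if $\overline\mu_i\ge\theta$. The value $\theta$ never decreases, and the live set never grows.

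The procedure $\mathrm{Scan}(S,z,\epsilon)$ makes one pass, with its arguments fixed at the start. It refines each arriving arm $i\in S$ until $\overline\mu_i<z$ or $\overline\mu_i-\underline\mu_i\le\epsilon$. It stores no arm.

We always use $\epsilon\ge\Delta_0/n$, so each arm has $O(\log n)$ refinements. By Fact A.1, all intervals contain their means with probability at least $1-n^{-4}$. We work on this event, on which the best arm is always live. First refinements and rounding take $O(\ell H)$ pulls over the whole execution, and we omit them from the counts below. Define
$$F_S(z,\epsilon)=\sum_{i\in S}\frac1{\max\{\epsilon,z-\mu_i\}^2}.$$

**Lemma 5.1.**

- (a) $\mathrm{Scan}(S,z,\epsilon)$ makes $O(\ell F_S(z,\epsilon))$ pulls.
- (b) If $i\in S$ and $\mu_i\ge z$, then $\theta\ge\mu_i-\epsilon$ afterwards.
- (c) If $c\ge0$, $z\ge\mu_\star-c\epsilon$ and $\epsilon\ge\Delta_{[2]}/4$, then $F_S(z,\epsilon)\le((c+1)^2+16)H$.
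- (d) If $S$ contains all live arms, then after $\mathrm{Scan}(S,\theta,\epsilon)$ we have $\theta\ge\mu_\star-\epsilon$, and every live arm has $\mu_i\ge\theta-\epsilon$.

*Proof.* A refinement of width $\eta$, other than the first, occurs only if $2\eta\ge\max\{\epsilon,z-\mu_i\}$. Summing a geometric series gives (a).

An arm of $S$ that still has $\overline\mu_i\ge z$ after the scan has an interval of width at most $\epsilon$. This gives (b) and (d).

For (c), every arm satisfies $\Delta_i\le(c+1)\max\{\epsilon,z-\mu_i\}$, and the best arm contributes at most $\epsilon^{-2}\le16H$. ∎

### 5.2 Reducing to Fewer than $\kappa$ Arms

> **Algorithm 1.** Set $h=\Delta_0^{-2}$. While at least $\max\{\kappa,r^8\}$ arms are live, perform a round:
>
> 1. Let $A$ be the live set at the start of the round, and $N=|A|$. Let $k$ be the largest element of $K$ that is at most $\max\{\kappa,\sqrt N\}$. Put
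> $$\epsilon=\max\{\Delta_{[k]}/4,\ N^{1/4}/\sqrt h\},\qquad \Lambda=\min\{\max\{k,r\},N^{1/4}\}.$$
> 2. Put each arm of $A$ in $S_1$ independently with probability $N^{-1/2}$. Run $\mathrm{Scan}(S_1,-\infty,\epsilon)$. Let $z$ be the least number $y\ge\theta$ with
> $$\widehat F(y):=\sqrt N\sum_{i\in S_1}\max\{\epsilon,y-\underline\mu_i\}^{-2}\le\Lambda h.$$
> 3. Put each arm of $A$ in $S_2$ independently with probability $\min\{1,\ell/k\}$. Run $\mathrm{Scan}(S_2,z,\epsilon)$.
> 4. If $z>\theta+\epsilon$, set $h\leftarrow\Lambda h/82$ (a *raising* round). Otherwise run $\mathrm{Scan}(A,\theta,\epsilon)$ (a *shrinking* round).

**Lemma 5.2.** Suppose $h\le H$ at the start of a round. Except with probability $O(n^{-4})$ over $S_1$ and $S_2$, the round makes $O(\ell rH)$ pulls and has the following effect.

- After a raising round, $h\le\min\{H,N\Delta_0^{-2}\}$.
- After a shrinking round, fewer than $\max\{\kappa,N^{0.9}\}$ arms are live.

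*Proof.* **Step 2.** By Fact A.2, $|S_1|=O(\sqrt N)$, so the scan makes $O(\ell h)$ pulls. Let $Y(y)=\sqrt N\,F_{S_1}(y,\epsilon)$. Since $0\le\mu_i-\underline\mu_i\le\epsilon$ on $S_1$, we have $Y/4\le\widehat F\le Y$.

For fixed $y$, the sum $Y(y)$ has mean $F_A(y,\epsilon)$. Its terms are independent and at most $\sqrt N/\epsilon^2\le h\le\Lambda h/\ell$. Fact A.2 gives
$$F_A(y,\epsilon)\ge8\Lambda h\ \Rightarrow\ Y(y)>4\Lambda h,\qquad F_A(y,\epsilon)\le\Lambda h/2\ \Rightarrow\ Y(y)<\Lambda h.$$
These implications hold for all $y\ge0$ at once. Indeed, both functions are continuous and nonincreasing, so it suffices to check the largest $y\ge0$ satisfying the first premise, if any, and the smallest satisfying the second. Consequently,
$$F_A(z,\epsilon)<8\Lambda h,\qquad\text{and}\qquad z>\theta\ \Rightarrow\ F_A(z,\epsilon)>\Lambda h/2.\tag{2}$$
The last implication uses that $\widehat F(z)=\Lambda h$ when $z>\theta$.

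**Step 3.** We have $\min\{1,\ell/k\}\Lambda\le r$ and $\epsilon^{-2}\le h$. By (2) and Fact A.2, $F_{S_2}(z,\epsilon)=O(rh)$, so the scan makes $O(\ell rh)$ pulls. We claim that afterwards
$$\max\{\theta+\epsilon,z\}\ge\mu_\star-\Delta_{[k]}\ge\mu_\star-4\epsilon.\tag{3}$$
If one of the $k$ best arms is outside $A$, then $\theta$ already exceeds its mean. Otherwise, $S_2$ contains one of these arms except with probability $e^{-\ell}$. Either its mean is below $z$, or Lemma 5.1(b) applies to it. This proves (3).

**Raising rounds.** Here (3) gives $z\ge\mu_\star-4\epsilon$. By (2), Lemma 5.1(c) and $\epsilon\ge\Delta_0/4$,
$$\Lambda h/2<F_A(z,\epsilon)\le\min\{41H,\ 16N\Delta_0^{-2}\}.$$
This gives the bound on the new $h$.

**Shrinking rounds.** Here $\theta\ge z-\epsilon$, and (3) gives $\theta\ge\mu_\star-5\epsilon$. The last scan therefore makes $O(\ell H)$ pulls. By Lemma 5.1(d), every arm that stays live has $\mu_i\ge\max\{\mu_\star,z\}-2\epsilon$.

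If $\epsilon=\Delta_{[k]}/4$, there are fewer than $k\le\max\{\kappa,\sqrt N\}$ such arms. Otherwise $\epsilon^2=\sqrt N/h$. Each such arm contributes at least $1/(4\epsilon^2)$ to $F_A(z,\epsilon)$, so by (2) their number is at most $32\Lambda\sqrt N\le32N^{3/4}<N^{0.9}$. ∎

**Lemma 5.3.** Except with probability $O(n^{-3})$, we can leave fewer than $\kappa$ live arms using $O(\lambda_f(K)+\log L_f)$ passes and $O(RH/\log n)$ pulls.

*Proof.* Initially $h\le H$, and Lemma 5.2 preserves this. Suppose its conclusions hold in every round. The loop requires $N\ge\max\{\kappa,r^8\}\ge\sqrt f$, so there are $O(\log L_f)$ shrinking rounds.

Let $\lambda=\max\{1,\lambda_f(K)\}$. In any round, the successor of $k$ in $k_1,\dots,k_{q+1}$ is at least $\sqrt N$. Hence $kf\ge N^{1/(2\lambda)}$. Since $k\ge\kappa$, we also have $kf\le k^2r^4\le\max\{k,r\}^6$. As $\Lambda\ge r$ is large, a raising round multiplies $h$ by
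$$\Lambda/82\ge\sqrt\Lambda\ge N^{1/(24\lambda)}.$$

Consider the $t$-th raising round, and let $N$ be its number of live arms. Every earlier round had at least as many. After this round,
$$N^{t/(24\lambda)}\Delta_0^{-2}\le h\le N\Delta_0^{-2},$$
so $t\le24\lambda$. There are thus $O(\lambda+\log L_f)=O(\log n)$ rounds, and a union bound gives the failure probability.

If at least $\kappa$ arms are live when the loop ends, then fewer than $r^8$ are. In that case, for $p=8,7,\dots,0$, scan the live set with threshold $\theta$ and accuracy $r^{p/2}\Delta_{[\kappa]}/4$. The first scan has $F\le16H$. Each later one has $F=O(rH)$ by Lemma 5.1(c,d). In the end every live arm has gap at most $\Delta_{[\kappa]}/2$, so fewer than $\kappa$ remain.

The total number of pulls is $O(\ell rH\log n)=O(RH/\log n)$. ∎

### 5.3 Recovering the Best Mean from Consecutive Gaps

**Lemma 5.4.** Suppose $\Delta_{[2]},\dots,\Delta_{[\kappa]}$ are known and fewer than $\kappa$ arms are live. Except with probability $O(n^{-4})$, four more passes and $O(H\log^3n)$ pulls find the best arm, without storing any arm.

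*Proof.* Put $\Delta=\Delta_{[2]}$, $\sigma=\min\{\Delta_{[\kappa]},n\Delta\}$ and $\beta=(3\ln n)/\sigma$.

**Pass 1.** Scan the live set with threshold $\theta$ and accuracy $\sigma$. Here $F\le(\kappa-1)/\sigma^2\le H$. Afterwards, $z:=\theta-\sigma$ lies in $[\mu_\star-2\sigma,\mu_\star-\sigma]$.

**Pass 2.** Run $\mathrm{Scan}([n],z,1/\beta)$, and let $V=\{i:\overline\mu_i\ge z\}$. At most $1+16\sigma^2H\le17\sigma^2H$ arms have gap below $4\sigma$. All other arms have $z-\mu_i\ge\Delta_i/2$. Hence $F=O(H\log^2n)$.

The set $V$ contains every arm of gap at most $\sigma$. Each of its arms has an interval of width at most $1/\beta$, and so a gap below $4\sigma$. In particular, $|V|\beta^2=O(H\log^2n)$. Define
$$Z=\sum_{i\in V}e^{\beta\mu_i},\qquad Q=\sum_{i:\,\Delta_i<\sigma}e^{-\beta\Delta_i}\ge1.$$
The known gaps determine $Q$, because every arm in its sum has rank below $\kappa$. Moreover, $Q\le Ze^{-\beta\mu_\star}\le Q+n^{-2}$. Therefore
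$$\big|\beta^{-1}\ln(Z/Q)-\mu_\star\big|\le n^{-2}/\beta\le\Delta/n.\tag{4}$$

**Pass 3.** For $i\in V$, let $w_i=e^{\beta\mu_i}/Z$. Compute
$$\widehat w_i=\frac{e^{\beta\overline\mu_i}}{\sum_{j\in V}e^{\beta\overline\mu_j}}\ge\frac{w_i}{e},\qquad \nu_i=10^5\Big(\beta^2+\frac{\widehat w_i}{\Delta^2}\Big).$$
Draw a $\mathrm{Poisson}(\nu_i)$ number of fresh rewards $X_1,X_2,\dots$ from arm $i$, and let $Z_i=\prod_t(1+\beta X_t/\nu_i)$. The Poisson generating function gives
$$\mathbb EZ_i=e^{\beta\mu_i},\qquad \mathbb EZ_i^2\le e^{2\beta\mu_i+\beta^2/\nu_i}.$$
With $\alpha=\min\{1,\beta\Delta\}$, it follows that
$$\frac{\operatorname{Var}(\sum_iZ_i)}{Z^2}\le\sum_{i\in V}\frac{2w_i^2\beta^2}{\nu_i}\le6\cdot10^{-5}\alpha^2.$$
By Chebyshev's inequality, $\sum_iZ_i$ has relative error at most $\alpha/20$ with probability at least $0.9$.

Compute $\ell$ independent copies in the same pass, and let $\widehat Z$ be their median. By Fact A.1, $|\ln(\widehat Z/Z)|\le\beta\Delta/10$ except with probability $n^{-4}$. By (4), the estimate $\widehat\mu=\beta^{-1}\ln(\widehat Z/Q)$ is then within $\Delta/4$ of $\mu_\star$.

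The number of pulls is Poisson with mean $\ell\sum_i\nu_i=O(H\log^3n)$. This mean is at least $\ell$, so the count exceeds twice its mean with probability at most $e^{-\ell/3}$.

**Pass 4.** Let $z'=\widehat\mu-\Delta/4\in[\mu_\star-\Delta/2,\mu_\star]$, and run $\mathrm{Scan}([n],z',\Delta/4)$. This takes $O(\ell H)$ pulls by Lemma 5.1(a,c). A suboptimal arm with an interval of width at most $\Delta/4$ has $\overline\mu_i\le\mu_\star-3\Delta/4<z'$. So the best arm is the only one left with $\overline\mu_i\ge z'$. ∎

**Finalizing the proof of Theorem 2.** Apply Lemma 5.3, aborting if its pass bound is exceeded. If $\{2,\dots,\kappa\}\subseteq K$, finish with Lemma 5.4.

Otherwise $\kappa\le m+1$. Store all live arms in one more pass, and apply Fact A.4 with $\delta=n^{-2}$. Since $\Delta_{[2]}\ge2^{-n}$, this takes $O(H\log n)$ pulls.

In both cases the total is $O(RH/\log n)$ pulls, which is at most $RH$ for large $n$. The failure probability is at most $1/n$. ∎

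### 5.4 Choosing the Ranks

**Corollary 3.**

- (a) The minimum number of passes of a $(K,m,R)$-algorithm, over all $K$ of size $q$, is $\Theta(L^{1/q}+\log L)$, where $L=L_{qmR}$.
- (b) If $2\in K$ and $|K|,m,R\le\mathrm{polylog}(n)$, the optimal number of passes is $\Theta(\lambda_{\log n}(K)+\log\log n)$.
- (c) If $K=\{2,\dots,k\}$ and $m=1$, the optimal number of passes is $\Theta(L_{kR})$.

*Proof.* All lower bounds follow from Theorem 1. For (b) and (c), apply Theorem 2 with $\kappa=2$ and $\kappa=k$, respectively. For (a), there are two cases.

If $q\le mR$, let $\kappa=m+1$ and $f=\kappa R$. Choose the rank $\kappa$ and the ranks
$$\min\big\{n,\big\lceil f^{L_f^{j/q}}\big\rceil\big\},\qquad 1\le j<q.$$
Then $\lambda_f(K)\le2L_f^{1/q}$.

If $q>mR$, let $\kappa=\lceil q/2\rceil$ and $f=\kappa R$. Choose the ranks $2,\dots,\kappa$ and all ranks of the form $2^{2^j}$. Since $q>\log^4n$, this uses at most $q$ ranks, and $\lambda_f(K)\le2$.

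In both cases $qmR\le f^2$, so $L_f\le2L$. Add arbitrary ranks to reach size $q$, and apply Theorem 2. ∎

**Observation 5.5.** If all gaps are known, two passes and $O(H\log n)$ pulls suffice with probability at least $1-1/n$.

*Proof.* In the first pass, pull each arm $\lceil\ell/(n\Delta_{[2]}^2)\rceil$ times. Let $\widehat\mu$ be the average of all rewards plus $\frac1n\sum_{i\ge2}\Delta_{[i]}$. Then $\mathbb E\widehat\mu=\mu_\star$, and Fact A.1 gives $|\widehat\mu-\mu_\star|\le\Delta_{[2]}/4$ except with probability $2e^{-\ell/8}$. Now run Pass 4 of Lemma 5.4. ∎

This algorithm uses only $\Delta_{[2]}$ and the average gap. Those two numbers allow two passes, whereas with polylogarithmic $m$ and $R$, the gaps at any two fixed ranks require $\Omega(\sqrt{\log n/\log\log n})$ passes.

## A Standard Technical Tools

**Fact A.1** (Hoeffding)**.** The average of $t$ independent $[0,1]$ random variables deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-2t\epsilon^2}$.

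**Fact A.2** (A consequence of Bernstein's inequality)**.** Let $Y$ be a sum of independent random variables in $[0,b]$, and let $\ell\ge100\ln n$. With probability at least $1-n^{-4}$, we have $|Y-\mathbb EY|\le(\mathbb EY+b\ell)/4$.

**Fact A.3.** For $p,p'\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(p'))\le6(p-p')^2$. For an adaptive algorithm with a bounded number of pulls, the divergence between its transcripts in two environments is the expected sum of the per-pull divergences, with the expectation taken in the first environment. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

**Fact A.4** ([KKS13])**.** For rewards in $[0,1]$, there is an offline algorithm that needs no known gap and, with probability at least $1-\delta$, finds the best arm using $O\big(\sum_{i\ge2}\Delta_{[i]}^{-2}\log(\delta^{-1}\log(2/\Delta_{[i]}))\big)$ pulls.
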